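# On the Number of Units a Universal Learning Algorithm Needs for Linear Recurrent Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that the loading problem is unsolvable for *linear* recurrent networks in continuous time. The training set is finite, every weight is trainable, and large errors are tolerated. We also determine how many additional units make learning possible. If the input signals are piecewise polynomial of degree $d$, an algorithm using $(d+1)n$ units can always do as well as the best network of $n$ units, up to any prescribed tolerance. No algorithm using fewer than $(d+1)(n-25)$ units can. For piecewise linear signals the threshold is $2n-O(1)$, even with one input and one output. If the degree is unrestricted, no fixed number of units suffices to compete with 26. The proof encodes Hilbert's tenth problem, redundantly, in the numbers of turns that oscillators make between two sampling times.

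## 1 THE NEURAL NETWORK MODEL

The loading problem of [Judd, 1990] asks whether an architecture has weights that perform a given task. It was shown to be unsolvable for recurrent networks of sum, product and threshold units in [Wiklicky, 1994]. That construction prescribes all but a few of the weights, and its task concerns an infinite output sequence. For finitely many examples of finite length, such networks can be unrolled, and loading is then decidable by [Tarski, 1951].

We consider finite training sets and prescribe no weights. We keep only the sum units, but let them run in continuous time. A *network* with $n$ units, $p$ inputs and one output is a triple $\mathcal N=(A,B,C)$ of arbitrary real matrices of sizes $n\times n$, $n\times p$ and $1\times n$. Its state obeys
$$\dot x=Ax+Bu,\qquad x(0)=0 .$$
This is also the standard state-space model of linear system identification.

A *signal of degree $d$* is a function $u:[0,T]\to\mathbb R^p$, with $T\in\mathbb N$, which between consecutive integers is a polynomial of degree at most $d$ with rational coefficients. Jumps are allowed. Degree 0 gives staircases, and degree 1 gives combinations of steps and ramps. The *response* to $u$ is
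$$\mathcal N(u)=Cx(T)=\int_0^T Ce^{tA}B\,u(T-t)\,dt .$$

A *task* of degree $d$ is a finite list of such signals $u_s$ with rational targets $v_s$. The error of a network is
$$\operatorname{err}(\mathcal N)=\Big(\sum_s(\mathcal N(u_s)-v_s)^2\Big)^{1/2}.$$
We write $\operatorname{opt}_n$ for its infimum over all networks with $n$ units. The error is continuous in the weights, and for rational weights it can be computed to any precision.

## 2 THE MAIN RESULT

For fixed $n$, $p$ and $d$ we study the following problem.

**Decision 1 Loading Problem**

*INSTANCE: A task of degree $d$ with $p$ inputs, and a rational tolerance.*

*QUESTION: Does some network with $n$ units have an error below the tolerance?*

This problem remains unsolvable if we allow a gap both in the error and in the number of units.

**Theorem 1** *Fix integers $d,n,N$ with $1\le n\le N<(d+1)(n-25)$ and $d\ge1$, and a rational $0<\varepsilon<1/2$. There is a number $p$, depending only on $d$, such that no algorithm distinguishes the following two cases for tasks of degree $d$ with $p$ inputs:*

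1. $\operatorname{opt}_n<\varepsilon$;
2. $\operatorname{opt}_N\ge 1-\varepsilon$.

*For $d=1$ one can take $p=1$, if 25 is replaced by a larger absolute constant.*

In our tasks one target is 1 and all others are 0, so the zero network has error 1. Thus an almost perfect fit cannot be told from a situation in which even a much larger network hardly improves on zero. The number and the length of the examples depend only on $d,n,N$.

**Definition 1** Let $N\ge n$. An *$(n,N)$-learner for degree $d$* is an algorithm which, given any task of degree $d$ and a rational $\varepsilon>0$, returns a network with $N$ units, rational weights and error at most $\operatorname{opt}_n+\varepsilon$.

Such a learner would separate the two cases of Theorem 1 for $\varepsilon=1/4$. Its output has error below $1/2$ in the first case and at least $3/4$ in the second. Hence:

**Corollary 2** *If $N<(d+1)(n-25)$, there is no $(n,N)$-learner for degree $d$. In particular, for no $N$ is there a $(26,N)$-learner for all degrees.*

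The factor $d+1$ is exact.

**Theorem 3** *For all $n\ge1$ and $d\ge0$ there is an $(n,(d+1)n)$-learner for degree $d$.*

So staircase signals need no additional units. With steps and ramps, a universal learning algorithm exists with $2n$ units, and none exists with fewer than $2n-50$.

The negative result also holds in the exact, Boolean form of the loading problem.

**Theorem 4** *Let $d,n,N,p$ be as in Theorem 1. No algorithm, given a finite list of signals of degree $d$ labelled $+$ or $-$, distinguishes the case that some network with $n$ units responds to all of them with the right sign from the case that no network with $N$ units does.*

## 3 THE PROOF

In [Wiklicky, 1994] a real weight stores an integer as a decay time. We store an integer as the number of full turns an oscillator makes in one unit of time. Signals of degree $d$ reveal the powers $0,\dots,d$ of its frequency.

A group of $d+1$ oscillators whose frequencies differ by multiples of $2\pi$ can imitate any values of these powers. This will give Theorem 3. For Theorem 1 we show that smaller groups cannot do so, and we encode the integers so that any 13 small groups already yield a solution of a diophantine equation.

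### 3.1 HILBERT'S TENTH PROBLEM

We use the following sharpening of [Matijasevich, 1970].

**Theorem 5** [Sun, 2021, Theorem 1.1 and Corollary 1.1] *There is an integer polynomial $U(\alpha;x_1,\dots,x_{11})$ for which the following problem is unsolvable.*

**Decision 2 Hilbert's Tenth Problem**

*INSTANCE: A natural number $\alpha$.*

*QUESTION: Does $U(\alpha;x)=0$ have a solution $x\in\mathbb Z^{11}$?*

Let $\kappa\ge1$ be the degree of $U$ in $x$. Put $K=13$ and $J=\lfloor n/2\rfloor$. In the variables $z=(z_1,\dots,z_K)$ define the linear forms
$$f_j(z)=\sum_{t=1}^K j^{\,t}z_t\qquad(j=1,\dots,J).$$
Any $K$ of them are linearly independent, by Vandermonde's determinant. Let $\Delta$ be a positive integer divisible by the determinants of all these $K$-element subsets.

For $\alpha\in\mathbb N$ and a residue vector $\rho\in\{0,\dots,\Delta-1\}^{11}$, put
$$P(z)=z_2^{\kappa}\;U\Big(\alpha;\ \rho_1+\Delta\frac{z_3}{z_2},\ \dots,\ \rho_{11}+\Delta\frac{z_{13}}{z_2}\Big).$$
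This is an integer polynomial, homogeneous of degree $\kappa$, which does not involve $z_1$.

Finally let $\zeta=(3+4i)/5=e^{i\theta}$. As $\zeta$ is not an algebraic integer, it is not a root of unity. Hence $\zeta^{\pm1},\dots,\zeta^{\pm J}$ are distinct and different from 1.

### 3.2 THE LEARNING TASK

Let $D=K\kappa d^K$, and let $M_0,\dots,M_{H-1}$ be the monomials in $z$ of degree at most $D$. We treat two versions of the construction together. Each specifies the number $p$ of inputs, polynomials $G_{j,b}$ for $1\le j\le J$ and $0\le b<p$, and an integer $w$.

* The *general version* has $p=H$, $G_{j,b}=M_b$ and $w=K$.
* The *single-input version* has $d=1$, $p=1$, $G_{j,0}=g_j+ih_j$ and $w=KH^2+H$, where
$$g_j=\sum_{a=0}^{H-1}j^{Ka}M_a,\qquad h_j=\sum_{b=0}^{H-1}j^{KHb}M_b .$$
Any $H$ of the $g_j$ form a basis of the polynomials of degree at most $D$.

In both versions $w$ is an absolute constant. We assume
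$$N<(d+1)(n-2w+1), \tag{1}$$
which in the general version is the hypothesis of Theorem 1. It implies $J\ge w$.

**Probes.** Let $\beta$ be the $(d+1)$-fold convolution of the indicator function of $[0,1]$. This is the B-spline of degree $d$, supported on $[0,d+1]$. Its transform is the entire function
$$\Phi(\lambda)=\int\beta(t)e^{\lambda t}dt=\Big(\frac{e^\lambda-1}{\lambda}\Big)^{d+1}.$$

Put $m_0=N+2J+d$ and $T=m_0+d+1$. For $0\le m\le m_0$ and $0\le k\le d$, feed into input $b$ the signal given by $u(T-t)=(-1)^k\beta^{(k)}(t-m)$, and feed zero into the other inputs. Integrating by parts $k$ times gives the response
$$Y(m,k,b)=CA^ke^{mA}\Phi(A)B_b, \tag{2}$$
where $B_b$ is column $b$ of $B$. By linearity, every rational linear combination of the entries of the array $Y$ is the response to a signal of degree $d$ that we can write down.

**Decoding.** Let $L$ be a real linear functional on the polynomials in $z$ of degree at most $D+d$. Extend it linearly to complex coefficients, and define
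$$Y_L(m,k,b)=\sum_{j=1}^J2\operatorname{Re}\Big[\zeta^{jm}\,L\big((if_j)^kG_{j,b}\big)\Big]. \tag{3}$$
In the monomial basis the map $L\mapsto Y_L$ has a rational matrix. We can therefore compute a rational linear map $\Lambda$ from arrays to functionals such that $Y_{\Lambda(Y)}=Y$ whenever $Y$ has the form (3).

The array $Y_L$ determines $L$ on the polynomials of degree at most $D$. Indeed, its entries with $k=0$ and $m<2J$ determine all $L(G_{j,b})$ through a Vandermonde system, and the real parts of the $G_{j,b}$ span these polynomials.

**Checks.** Let $r$ be a rational number with $|r-2\pi|\le1/(2\Delta)$. Given a network, let $Y$ be its array (2), and from now on let $L=\Lambda(Y)$. The *checks* of the network are the following numbers:

* all entries of $Y-Y_L$;
* $L((z_2-r)^t)$ for $1\le t\le D$;
* $L(PM)$ for all monomials $M$ of degree at most $D-\kappa$.

Let $\sigma$ be the largest absolute value of a check. The checks are the responses to certain signals $u_1,\dots,u_\nu$ of degree $d$, and $L(1)$ is the response to a further signal $u_0$. These signals do not depend on the network.

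### 3.3 THE OSCILLATORS

**Lemma 6** *If $U(\alpha;\rho+\Delta x)=0$ for some $x\in\mathbb Z^{11}$, then some network with $n$ units has $L(1)=1$ and $\sigma\le|r-2\pi|$.*

*Proof.* Put $y=(\theta,2\pi,2\pi x_1,\dots,2\pi x_{11})$ and $\omega_j=f_j(y)$. Then $P(y)=0$ and $e^{i\omega_j}=\zeta^j\ne1$, so $\Phi(i\omega_j)\neq0$. Consider the complex equations
$$\dot\xi_j=i\omega_j\xi_j+\sum_b\frac{G_{j,b}(y)}{\Phi(i\omega_j)}\,u^{b}\qquad(j=1,\dots,J),$$
where $u^b$ denotes input $b$, with output $\sum_j2\operatorname{Re}\xi_j$. This is a real network with $2J$ units. Add an idle unit if $n$ is odd.

By (2), its array is (3) for the functional $Q\mapsto Q(y)$. Hence $Y=Y_L$, and $L(Q)=Q(y)$ whenever $\deg Q\le D$. The only nonzero checks are the numbers $(2\pi-r)^t$. ∎

The converse must cover all networks with $N$ units, however large their weights are.

**Proposition 7** *From $d,n,N,\alpha,\rho$ one can compute an integer $\Gamma\ge1$, independent of $r$, with the following property. If $U(\alpha;x)=0$ has no integer solution, then every network with $N$ units satisfies $|L(1)|\le\Gamma\sigma$.*

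We prove this in Sections 3.4 to 3.6, assuming throughout that there is no integer solution. There $X=O(Z)$ means $|X|\le cZ$, where $c$ can be computed from $d,n,N,\alpha,\rho$ without knowing whether the equation is solvable. Such constants never depend on the network or on $r$.

We write $\|Q\|$ for the sum of the absolute values of the coefficients of a polynomial. This norm is submultiplicative. For a complex number or vector $y$, we write $\langle y\rangle$ for the maximum of 1 and the absolute values of its coordinates.

### 3.4 THE SMALL GROUPS

Fix a network $(A,B,C)$ with $N$ units. Choose a rational $0<\eta\le1$, depending only on $J$, such that the open discs of radius $\eta$ about $\zeta^{\pm1},\dots,\zeta^{\pm J}$ are disjoint. An eigenvalue $\lambda$ of $A$ *belongs to* $j$ if $|e^\lambda-\zeta^j|<\eta$. Call $j\in\{1,\dots,J\}$ *thin* if at most $d$ eigenvalues, counted with algebraic multiplicity, belong to it.

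As $A$ is real, equally many eigenvalues belong to $j$ and to $-j$. By (1), the number of indices that are not thin is at most
$$\frac N{2(d+1)}<\frac{n-2w+1}{2}\le J-w+1 .$$
So **at least $w$ indices are thin**.

To an index $j$ and a complex number $\omega$ we attach a linear polynomial and a constant:
$$\ell_{j,\omega}=\frac{f_j-\omega}{\langle\omega\rangle},\qquad q_{j,\omega}=\zeta^j-e^{i\omega}.$$
If $|e^{i\omega}|\le2$, both have norm $O(1)$.

**Lemma 8** *For each thin $j$ there are complex numbers $\omega_{j,1},\dots,\omega_{j,d}$ with $|e^{i\omega_{j,s}}|\le2$ such that*
$$L(\chi_1\cdots\chi_d\,G_{j,b})=O(\sigma) \tag{4}$$
*for every $b$ and every choice of $\chi_s\in\{\ell_{j,\omega_{j,s}},\,q_{j,\omega_{j,s}}\}$.*

*Proof.* List the eigenvalues belonging to $j$ as $i\omega_{j,1},i\omega_{j,2},\dots$, and pad the list with zeros to length $d$. Let
$$F(X)=\prod_\mu\frac{X-\mu}{\zeta^j-\mu}.$$
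Here $\mu$ runs through the values $e^\lambda$ for the remaining eigenvalues, with multiplicity, and through the points $\zeta^{\pm1},\dots,\zeta^{\pm J}$ other than $\zeta^j$. Every $\mu$ has distance at least $\eta$ from $\zeta^j$. So every factor has norm at most $1+2/\eta$, and $\|F\|=O(1)$.

Let $S$ be the set of those $s$ for which $\chi_s$ is the linear polynomial. Put
$$\Psi(X,\lambda)=F(X)\prod_{s\in S}\frac{\lambda/i-\omega_{j,s}}{\langle\omega_{j,s}\rangle}\prod_{s\notin S}\big(X-e^{i\omega_{j,s}}\big)=\sum_{m\le m_0,\ k\le d}\psi_{m,k}X^m\lambda^k .$$
Then $\|\Psi\|=O(1)$. The entire function $\Psi(e^\lambda,\lambda)$ vanishes at each eigenvalue of $A$ to at least its algebraic multiplicity. Hence $\Psi(e^A,A)=0$, and (2) gives $\sum\psi_{m,k}Y(m,k,b)=0$. By the first group of checks,
$$\sum\psi_{m,k}Y_L(m,k,b)=O(\sigma).$$
Write each term of (3) as a sum of two conjugates. The polynomial $F$ removes all frequencies except $\zeta^j$, and $F(\zeta^j)=1$. The last sum therefore equals $L(\Psi(\zeta^j,if_j)\,G_{j,b})$, which is the left side of (4). ∎

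Call a thin index $j$ *locked* if (4) holds with every monomial of degree at most $D$ in place of $G_{j,b}$. In the general version all thin indices are locked, so there are at least $K$ locked indices.

### 3.5 THE INTEGRALITY ARGUMENT

Let $I$ be a set of $K$ locked indices. We show that $L(1)=O(\sigma)$. The frequencies of the network are unbounded, so the next two lemmas have to be uniform in $y$.

**Lemma 9** *There is a computable $\gamma>0$ such that every $y\in\mathbb C^K$ satisfies at least one of the following:*

(a) $|y_2-2\pi|\ge1/\Delta$;

(b) $|q_{j,f_j(y)}|\,\langle y\rangle^\kappa\ge\gamma$ *for some* $j\in I$;

(c) $|P(y)|\ge1$.

*Proof.* Let $\gamma\le1/2$ and suppose that (a) and (b) fail. The constants below do not depend on $\gamma$. Taking logarithms, we find integers $k_j$ with
$$f_j(y)=j\theta+2\pi k_j+O(\gamma\langle y\rangle^{-\kappa})\qquad(j\in I).$$
By Cramer's rule, the solution $x$ of the system $f_j(x)=k_j$, $j\in I$, lies in $\Delta^{-1}\mathbb Z^K$. The point $y^*=(\theta,0,\dots,0)+2\pi x$ satisfies $f_j(y^*)=j\theta+2\pi k_j$. Hence all coordinates of $y-y^*$ are $O(\gamma\langle y\rangle^{-\kappa})$.

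Take $\gamma$ so small that these coordinates have absolute value at most $1/\Delta$. Then $2\pi|x_2-1|<2/\Delta$, which forces $x_2=1$. Consequently
$$P(y^*)=(2\pi)^\kappa\,U\big(\alpha;\rho+\Delta(x_3,\dots,x_{13})\big).$$
The arguments of $U$ are integers, so its value is a nonzero integer and $|P(y^*)|\ge2\pi$. Since $P$ has degree $\kappa$, we have $P(y)-P(y^*)=O(\gamma)$. For small $\gamma$ this gives (c). ∎

**Lemma 10** *Let $y\in\mathbb C^K$, and let $Q$ be a polynomial of degree at most $\kappa$ with $Q(y)=0$. Then*
$$Q=\sum_{j\in I}V_j\,\ell_{j,f_j(y)}$$
*with $\deg V_j<K\kappa$ and $\|V_j\|=O(\|Q\|)$, uniformly in $y$.*

*Proof.* Use $X_j=f_j$, $j\in I$, as coordinates. In bounded degree this changes norms by bounded factors. Put $\omega_j=f_j(y)$ and treat the variables one after another:

* if $|\omega_j|\le1$, replace each power $X_j^t$, $0\le t\le\kappa$, by $\omega_j^t$;
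* if $|\omega_j|>1$, replace it by $\omega_j^{t-\kappa}X_j^\kappa$.

Neither replacement increases the norm. By the geometric sum formula, each changes $X_j^t$ by $\ell_{j,\omega_j}$ times a polynomial in $X_j$ of degree less than $\kappa$ and norm at most $\kappa$. The degree in each variable stays at most $\kappa$.

This gives the required sum, up to a remainder which is a constant multiple of $\prod_{|\omega_j|>1}X_j^\kappa$. The remainder vanishes at $y$ and this product does not. So the remainder is zero. ∎

**Lemma 11** *If $K$ indices are locked, then $L(1)=O(\sigma)$.*

*Proof.* A *selection* is a map $s:I\to\{1,\dots,d\}$. It determines a point $y\in\mathbb C^K$ by the equations $f_j(y)=\omega_{j,s(j)}$, $j\in I$. We define a polynomial $W_s$ according to the first case of Lemma 9 that applies to $y$.

In case (a), we have $|y_2-r|\ge1/(2\Delta)$, and we put
$$W_s=\Big[1-\frac{z_2-r}{y_2-r}\Big].$$

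In case (b), let $q=q_{j,f_j(y)}$ for the index $j$ provided there. Choose a monomial $M\in\{1,z_1^\kappa,\dots,z_K^\kappa\}$ with $|M(y)|=\langle y\rangle^\kappa$. Then $|qM(y)|\ge\gamma$, and we put
$$W_s=1=\Big[1-\frac M{M(y)}\Big]+q\cdot\frac{M}{q\,M(y)} .$$

In case (c), we put
$$W_s=1=\Big[1-\frac P{P(y)}\Big]+P\cdot\frac1{P(y)} .$$

Each bracket vanishes at $y$, has degree at most $\kappa$ and has norm $O(1)$. Apply Lemma 10 to it. This writes $W_s$ as a sum of at most $K+1$ terms of degree at most $K\kappa$. Each term is a polynomial of norm $O(1)$ times one *marked factor*. The marked factor is either $P$, or one of $\ell_{j,\omega_{j,s(j)}}$ and $q_{j,\omega_{j,s(j)}}$ for some $j\in I$. In the latter case we say that it marks the pair $(j,s(j))$.

Let $W=\prod_sW_s$, the product over all $d^K$ selections. Expanding gives $O(1)$ terms of degree at most $D$, each with one marked factor per selection. Consider one such term.

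If $P$ is among its marked factors, the term is $PQ$ with $\|Q\|=O(1)$ and $\deg Q\le D-\kappa$. By the third group of checks, $L$ maps it to $O(\sigma)$.

Otherwise there is some $j\in I$ for which all pairs $(j,1),\dots,(j,d)$ are marked. For if not, we could choose an unmarked pair $(j,s(j))$ for every $j$. These choices form a selection $s$, and its marked factor marks one of the chosen pairs, a contradiction. So the term has the form $\chi_1\cdots\chi_dQ$, with the $\chi$'s as in (4), $\|Q\|=O(1)$ and $\deg Q\le D$. Since $j$ is locked, $L$ again maps it to $O(\sigma)$.

Thus $L(W)=O(\sigma)$. On the other hand, the definition of the $W_s$ shows that
$$W=1+\sum_{t=1}^Dc_t(z_2-r)^t\qquad\text{with } c_t=O(1).$$
The second group of checks gives $L(W)=L(1)+O(\sigma)$. ∎

This proves Proposition 7 in the general version.

### 3.6 THE SINGLE INPUT

By Lemma 11, the following statement proves Proposition 7 in the single-input version.

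**Lemma 12** *In the single-input version, either $L(1)=O(\sigma)$ or at least $K$ indices are locked.*

*Proof.* Let $R$ and $R'$ be the maxima of $|L(M)|$ over the monomials $M$ of degree at most $D$ and at most $D+1$, respectively. Let $\delta>0$ be a computable constant, small enough for the finitely many uses below. The implied constants in those uses do not depend on $\delta$. If $\sigma\ge\delta R$, then $|L(1)|\le R\le\sigma/\delta$. So assume $\sigma<\delta R$.

Put $\xi_j=L(G_{j,0})=O(R)$ and $\xi'_j=L(f_jG_{j,0})=O(R')$. Any $H$ of the $g_j$ form a basis, and $\operatorname{Re}\xi_j=L(g_j)$. Hence $R=O(|\xi_j|)$ for all but at most $H-1$ indices. Call a thin index with this property *good*. There are at least $KH^2$ good indices.

For a good $j$, write $\omega_j=\omega_{j,1}$. Lemma 8 gives
$$\xi'_j-\omega_j\xi_j=O(\sigma\langle\omega_j\rangle),\qquad q_{j,\omega_j}=O(\sigma/R). \tag{5}$$
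For small $\delta$, the first relation yields $\langle\omega_j\rangle=O(R'/R)$. The second yields $|e^{i\omega_j}|=1+O(\sigma/R)$, so $\operatorname{Im}\omega_j=O(\sigma/R)$. Therefore
$$\operatorname{Im}(\xi'_j\bar\xi_j)=|\xi_j|^2\operatorname{Im}\omega_j+O(\sigma\langle\omega_j\rangle R)=O(\sigma R').$$
The left side equals $L(f_jh_j)L(g_j)-L(f_jg_j)L(h_j)$, that is,
$$\sum_{t=1}^K\ \sum_{a,b=0}^{H-1}j^{\,t+Ka+KHb}\,\big[L(z_tM_b)L(M_a)-L(z_tM_a)L(M_b)\big].$$
The exponents run exactly once through $1,\dots,KH^2$. Inverting the Vandermonde matrix of $KH^2$ good indices shows that every bracket is $O(\sigma R')$.

Choose $a$ with $|L(M_a)|=R$ and put $y_t=L(z_tM_a)/L(M_a)$. Then
$$L((z_t-y_t)M_b)=O(\sigma R'/R)\qquad\text{for all }t,b.$$
Every monomial of degree at most $D+1$ is 1 or some $z_tM_b$. So $R'\le\langle y\rangle R+O(\delta R')$, and for small $\delta$ we get $R'\le2\langle y\rangle R$. For good $j$ and all $b$ it follows that
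$$\langle\omega_j\rangle=O(\langle y\rangle),\qquad L\big((f_j-f_j(y))M_b\big)=O(\sigma\langle y\rangle).$$
In particular $\xi'_j-f_j(y)\xi_j=O(\sigma\langle y\rangle)$. Comparing with (5), we obtain
$$f_j(y)-\omega_j=O(\sigma\langle y\rangle/R),\quad\text{and hence}\quad L\big((f_j-\omega_j)M_b\big)=O(\sigma\langle y\rangle). \tag{6}$$

Any $K$ of the $f_j$ are independent, so $\langle y\rangle=O(\langle f_j(y)\rangle)$ for all but at most $K-1$ indices. For a good index with this property and small $\delta$, the first part of (6) gives $\langle y\rangle=O(\langle\omega_j\rangle)$. The second part then gives $L(\ell_{j,\omega_j}M_b)=O(\sigma)$. Also $L(q_{j,\omega_j}M_b)=O(\sigma)$, by (5). Thus at least $KH^2-K+1\ge K$ indices are locked. ∎

### 3.7 THE EQUIVALENCE

*Proof of Theorem 1.* Given $\alpha$, we build one task for each of the $\Delta^{11}$ residue vectors $\rho$. First compute $\Gamma$ from Proposition 7. Then choose a rational $r$ with
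$$|r-2\pi|<\min\Big(\frac1{2\Delta},\ \frac{\varepsilon^2}{\nu\Gamma}\Big).$$
The task consists of $u_0$ with target 1 and of the signals $(\Gamma/\varepsilon)u_s$, $1\le s\le\nu$, with target 0.

Suppose that $U(\alpha;x)=0$ has an integer solution, and let $\rho$ be its residue modulo $\Delta$. By Lemma 6, the task for this $\rho$ has $\operatorname{opt}_n<\varepsilon$.

Suppose that there is no solution. A network with $N$ units and error below $1-\varepsilon$ would have $L(1)>\varepsilon$ and $\Gamma\sigma<\varepsilon$. This contradicts Proposition 7. So every one of the tasks has $\operatorname{opt}_N\ge1-\varepsilon$.

Now assume that an algorithm answers correctly on all tasks in case 1 or case 2. Run it in parallel on our tasks, until one run answers "case 1" or all runs answer "case 2". The former happens if the equation is solvable, and the latter if it is not. This solves Decision 2, which is impossible. ∎

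*Proof of Theorem 4.* With the same $\Gamma$ and $r$, label each signal $\Gamma u_s+u_0$ with $+$ and each signal $\Gamma u_s-u_0$ with $-$, for $1\le s\le\nu$. A network gets all signs right exactly when $\Gamma\sigma<L(1)$. Lemma 6 and Proposition 7 complete the argument as before. ∎

### 3.8 THE LEARNING ALGORITHM

*Proof of Theorem 3.* Write a signal as $u(m+s)=\sum_{k=0}^dc_{m,k}s^k$ for $0<s<1$. At integer times the state of a network satisfies
$$x(m+1)=Z^2x(m)+\sum_{k=0}^dB^{(k)}c_{m,k}, \tag{7}$$
where $Z=e^{A/2}$, $B^{(k)}=\varphi_k(A)B$ and
$$\varphi_k(\lambda)=\int_0^1e^{\lambda(1-s)}s^k\,ds=\frac{k!}{\lambda^{k+1}}\Big(e^\lambda-\sum_{l=0}^k\frac{\lambda^l}{l!}\Big).$$

Relax the problem by letting $Z,B^{(0)},\dots,B^{(d)},C$ be arbitrary real matrices of the same sizes. The squared error becomes a polynomial in their entries, with rational coefficients. Let $o\le\operatorname{opt}_n$ be the infimum of the relaxed error. By the decidability of the first-order theory of the real field [Tarski, 1951], we can compute a rational $t$ with $o<t\le o+\varepsilon$.

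We claim that some network with $(d+1)n$ units has error below $t$. Take a relaxed solution with error below $t$. After a small perturbation of $Z$, the eigenvalues of $Z^2$ are distinct and different from 0 and 1. None is negative, since a conjugate pair of purely imaginary eigenvalues of $Z$ would have equal squares.

Diagonalizing (7) writes the output as a sum of complex scalar sequences, one for each eigenvalue $\mu$ of $Z^2$:
$$\xi_\mu(m+1)=\mu\,\xi_\mu(m)+\sum_kb_{\mu,k}\,c_{m,k},\qquad \xi_\mu(0)=0 .$$
The row vectors $b_{\mu,k}$ satisfy $b_{\bar\mu,k}=\overline{b_{\mu,k}}$.

For each $\mu$ choose a set $\Omega_\mu$ of $d+1$ distinct logarithms of $\mu$, with $\Omega_{\bar\mu}=\overline{\Omega_\mu}$. This is possible because every real $\mu$ is positive. On $\Omega_\mu$, the function $\lambda\varphi_k(\lambda)$ is given by a polynomial in $1/\lambda$ of degree $k$, with leading coefficient $k!(\mu-1)\ne0$. Hence the square matrix $(\varphi_k(\lambda))_{k,\lambda}$ is invertible. So there are unique row vectors $b_\lambda$ with
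$$\sum_{\lambda\in\Omega_\mu}\varphi_k(\lambda)\,b_\lambda=b_{\mu,k}\qquad(k=0,\dots,d).$$
By uniqueness, $b_{\bar\lambda}=\overline{b_\lambda}$.

Consider the equations $\dot x_\lambda=\lambda x_\lambda+b_\lambda u$ with output $\sum_\lambda x_\lambda$. Conjugate equations combine into two real ones, so this is a real network with $(d+1)n$ units. At integer times, $\sum_{\lambda\in\Omega_\mu}x_\lambda$ obeys the recursion of $\xi_\mu$. The network therefore has the same error as the relaxed solution, which proves the claim.

By continuity, some network of this size with rational weights also has error below $t$. The learner enumerates these networks and approximates their errors in parallel, until one is certified to be below $t$. It halts, and $t\le\operatorname{opt}_n+\varepsilon$. ∎

## 4 CONCLUSIONS

For signals of degree $d$, the least number of units with which an algorithm can compete with all networks of $n$ units lies between $(d+1)(n-25)$ and $(d+1)n$. In [Wiklicky, 1994] unsolvability was read as a reflection of the computational power of recurrent networks. Our networks only compute linear functions of their input. Here the difficulty comes from the limit on the number of units, and it disappears at a definite point as that limit is raised.

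For finite training sets, earlier work gave NP-completeness [Judd, 1990; Blum and Rivest, 1992] and completeness for the existential theory of the reals [Bertschinger *et al.*, 2023]. The closest unsolvability result is [Hankala *et al.*, 2023]. It uses sine activations, and the wiring is part of the instance. The unsolvability of network minimization in [Chen *et al.*, 2018] concerns agreement with a given nonlinear network on all strings.

That larger models can be easier to train is known for gradient descent on linear systems [Hardt *et al.*, 2018]. For specially constructed hypothesis classes, it is known that enlarging the class can make learning computable [Agarwal *et al.*, 2020; Delle Rose *et al.*, 2023]. We know of no earlier unsolvability result for fitting an unconstrained linear system to finite rational data, and of no earlier sharp threshold for the network size at which training becomes computable.

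Several of our ingredients have a history. The ambiguity of the matrix logarithm is the aliasing problem of system identification [Phillips, 1973]. It was used to prove NP-hardness of identifying Markovian dynamics in [Cubitt *et al.*, 2012]. Periodicity was combined with diophantine equations in [Richardson, 1968], which also amplifies deviations from integrality by polynomial factors. For products of exponentials of given matrices, such a reduction appears in [Ouaknine *et al.*, 2016]. The forms $f_j$ are the code of [Reed and Solomon, 1960], and replacing a point by a linear functional on polynomials is familiar from moment relaxations [Lasserre, 2001]. The probes and the polynomial $F$ follow the classical method of modulating functions and Prony's method.

The absence of a bound on the weights is essential, since the least error over a bounded box of weights is computable. Conversely, Theorem 1 shows that below the threshold no computable function of the task bounds the weights needed for a good fit. Requiring stability does not help: subtracting a small multiple of the identity from the matrix $A$ of Lemma 6 makes it stable and keeps the error below $\varepsilon$.

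We have not determined the best additive constant, or the threshold for a single input when $d\ge2$. Our theorems also leave open the problem of interpolating real-valued targets with error exactly zero.
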